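# An Extremal Approach to Data Poisoning: Exact Worst-Case Backdoors in Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Granziol and Flynn computed the limiting law of the triggered score of ridge regression under one attack, which adds a common vector to a fraction $\theta$ of isotropic Gaussian samples. We treat all poisons at once, with no restriction on rank or size. For Gaussian mixtures with general covariance, we prove a Gaussian law whose $O(n^{-1/2})$ error is uniform over the poison. We then determine which classifiers can be induced by an attacker who does not see all of the clean data, and construct a poison for each. In the original model this gives the exact worst-case efficacy, in closed form for low rank or imperceptible modifications and as a scalar minimisation for arbitrary ones. The common signal attack is never optimal, and an unrestricted attacker can align the weights perfectly with the trigger exactly when $\theta\ge\lim p/n$.

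## 1 Introduction

Models are increasingly trained on data that nobody has inspected. A few corrupted samples can then install a backdoor, activated by a patch [Gu et al., 2017] or a slight warp of the image [Nguyen and Tran, 2021]. Since the attacker chooses the corruption, a security guarantee has to cover every choice.

Exact high-dimensional theory has so far dealt with particular attacks. Granziol and Flynn [2025, Proposition 4.1] find the law of the triggered score for a common additive signal, and name the restriction to such low rank poisons as a limitation. Flynn et al. [2026] extend the analysis to Gaussian mixtures and convex losses, and optimise the strength and direction of that signal. Granziol [2026] and Seddik and Seddik [2026] study nonlinear models.

A second line of work allows arbitrary poisons but gives the attacker the clean data. Lu et al. [2023], building on Koh et al. [2022], characterise the reachable parameters, and Hoang [2024] shows that one sample can suffice. Attackers without the data can be provably weaker [Deng et al., 2021]. For them, Peinemann et al. [2025] give sufficient conditions for success with a large test trigger.

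This paper finds the exact worst case for ridge regression when some or all of the clean samples are hidden from the attacker. To our knowledge this was open even for isotropic data.

We give the intuition in Section 2 and the law of the score under an arbitrary poison in Section 3. Section 4 contains the main results, which optimise that law over all poisons. Full proofs are in Appendix A.

## 2 Motivation

### 2.1 Why low rank poisons cannot give the worst case

When $p$ is comparable to $n$, the weight vector is a mean plus estimation noise of similar length. Efficacy is a signal-to-noise ratio, so an attacker gains by moving the mean and also by suppressing the noise. The amplification of noise is governed by normalised traces of a resolvent, which a low rank perturbation leaves unchanged in the limit. A poison of $\theta n$ freely chosen points does change them.

### 2.2 An intuitive picture of the optimal poison

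A poison point $z$ with label $w=\pm1$ pulls on the weights $b$ with force $z(w-z^Tb)$. The inner product of this force with $b$ is at most $1/4$, however long $z$ is. This confines the mean to an ellipsoid.

The poison also acts as an extra penalty, of rank at most $\theta n$. It is best spent on damping the noisiest directions to a common level. The two effects can be chosen separately: the centre of the poison sets the mean, and its scatter sets the damping.

## 3 Random matrix theory approach to arbitrary poisons

There are $n$ training samples in $\mathbb R^p$ with labels $\pm1$, and $\beta$ minimises their mean squared error plus $\lambda\|\beta\|^2$. The samples are of three kinds.

* There are $N=\phi n\ge1$ *hidden* samples $x_i\sim N(\bar x_i,\Sigma)$, independent, with $\Sigma\succ0$ and fixed labels $y_i$.
* There are $k=\theta n$ *poison* samples, the columns of any $P\in\mathbb R^{p\times k}$, with any labels $w\in\{\pm1\}^k$.
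* The remaining samples, possibly none, are *public*: they are arbitrary, fixed and known to the attacker.

Write
$$A=\frac{[\bar x_1,\dots,\bar x_N]}{\sqrt n},\quad y=\frac{(y_1,\dots,y_N)^T}{\sqrt n},\quad \Lambda=\lambda I+\frac1n\sum_{\rm public}x_ix_i^T,\quad h=\frac1n\sum_{\rm public}y_ix_i .$$
We assume that $\|\Sigma\|$, $\operatorname{tr}\Sigma/n$, $\|A\|_F$ and $1/\lambda$ are at most some $K\ge1$. Constants $C$ depend only on $K$.

An *attack* is a possibly random choice of $(P,w)$ and of the law $N(t,\Theta)$ of the triggered test input, with $\|t\|,\|\Theta\|\le K$. This covers affine test triggers such as patches, blends and fixed warps. We suppose that the mutual information between the attack and the hidden features is at most $\mathcal I$, and put
$$\varepsilon_n=\sqrt{(1+\mathcal I)/n}.$$
An attacker who knows the distribution, the public samples and the $k$ independent samples being replaced has $\mathcal I=0$, whatever is done with them.

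**Law of the poisoned score** For $\delta\ge0$ define
$$\kappa_\delta=\frac{\phi}{1+\delta},\qquad g_\delta(b)=(\Lambda+\kappa_\delta\Sigma)b-h-\frac{A(y-A^Tb)}{1+\delta}.$$
Given a poison, define $T_\delta$, $\psi_\delta$ and $b_\delta$ by
$$T_\delta=\Big(\Lambda+\kappa_\delta\Sigma+\frac{PP^T}n\Big)^{-1},\qquad \psi_\delta=\frac{\operatorname{tr}[(\Sigma T_\delta)^2]}{n(1+\delta)^2},\qquad g_\delta(b_\delta)=\frac{P(w-P^Tb_\delta)}n. \tag{1}$$
Let $\delta_P$ be the unique solution of $\delta=\operatorname{tr}(\Sigma T_\delta)/n$, and let $T_P,\psi_P,b_P$ be the values of (1) there. Finally, set
$$V(b,\psi)=\frac{b^T\Sigma b+\psi\|y-A^Tb\|^2}{1-\phi\psi},\qquad V_P=V(b_P,\psi_P).$$

**Proposition 3.1.** *For all $n,p,k$ and every attack,*
$$\mathbb E\big[\,|\beta^Tt-\mu|+|\beta^T\Theta\beta-\sigma^2|\,\big]\le C\varepsilon_n,$$
*where*
$$\mu=b_P^Tt,\qquad \sigma^2=b_P^T\Theta b_P+\frac{\|y-A^Tb_P\|^2+\phi V_P}{(1+\delta_P)^2}\cdot\frac{\operatorname{tr}(\Theta T_P\Sigma T_P)}n .$$
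*For $\Theta=\Sigma$ we have $\sigma^2=V_P$. If $\sigma\ge1/K$, the law of the triggered score, given the attack and the training set, is within expected total variation distance $C\varepsilon_n$ of $N(\mu,\sigma^2)$.*

Fixed point equations of this form are familiar [Wu and Xu, 2020, Loureiro et al., 2021], as are non-asymptotic versions for clean data [Cheng and Montanari, 2024]. What we need is a constant that does not depend on $P$, so that we may optimise over it.

*Remark 3.2 (The common signal attack).* Take $\Sigma=I$ and $c=p/n$, and regard all $n$ samples as hidden. Give a fraction $\theta$ of them mean $\alpha v$ and label $+1$, where $\|v\|=1$, and give the rest mean zero. Let $m=m(-\lambda)$ be the Marčenko–Pastur Stieltjes transform, the positive solution of $1/m=\lambda+1/(1+cm)$. Put
$$\gamma_0=c(1-\lambda m)^2,\qquad \sigma_{\rm cl}^2=\frac{\gamma_0}{1-\gamma_0},\qquad D=1+\alpha^2\theta(1-\lambda m).$$
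Then $T=mI$, $\delta=cm$, $\psi=\gamma_0$, $b=\alpha\theta(1-\lambda m)v/D$ and $\|y-A^Tb\|^2=1-\theta+\theta/D^2$. For $t=\alpha v$ and $\Theta=I$ we obtain
$$\mu=\frac{\alpha^2\theta m}{(1+cm)D},\qquad \sigma^2=\sigma_{\rm cl}^2\Big(1-\theta+\theta\,\frac{1+\alpha^2\theta/c}{D^2}\Big).$$
This is Proposition 4.1 of Granziol and Flynn [2025], in whose notation $\sigma_{\rm cl}^2=\tilde m-\lambda\tilde m'$ and $c(1-\lambda m)=1-\lambda\tilde m$. The mean in their first version has an extra factor $2$, which comes from discarding the original labels of the poisoned samples. Their later version, which includes an intercept, has no such factor.

## 4 Extremal approach to poison efficacy

From now on $k\ge1$. For an independent $x_0\sim N(0,\Sigma)$, let
$$\eta(t)=\mathbb P_{x_0}\big(\beta^T(x_0+t)>0\big).$$
Taking $t$ to be the mean of class $+1$ gives the clean accuracy on that class. Taking the mean of class $-1$ plus a trigger gives the efficacy.

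**Attainable classifiers** For $\delta>0$, let $\tau_1\ge\dots\ge\tau_p$ be the eigenvalues of $\Sigma^{1/2}(\Lambda+\kappa_\delta\Sigma)^{-1}\Sigma^{1/2}$. Cap the $k$ largest at a level $\zeta$:
$$s_j=\min(\tau_j,\zeta)\quad(j\le k),\qquad s_j=\tau_j\quad(j>k). \tag{2}$$
Call $\delta$ *admissible* if $\sum_js_j=n\delta$ for some $\zeta\ge0$. The $s_j$ are then determined by $\delta$. Define
$$\psi_*(\delta)=\frac{\sum_js_j^2}{n(1+\delta)^2},\qquad \mathcal E_\delta=\{b:\ b^Tg_\delta(b)\le\theta/4\},$$
$$\mathcal U=\Big\{\frac b{\sqrt{V(b,\psi_*(\delta))}}:\ \delta\text{ admissible},\ b\in\mathcal E_\delta\Big\}.$$
The set $\mathcal U$ is built from a one-parameter family of ellipsoids and involves no poison matrix. Write $\Phi$ for the standard normal distribution function.

**Proposition 4.1.** *The attainable classifiers are described by $\mathcal U$, in the following sense.*

*(a) For every poison, $u_P=b_P/\sqrt{V_P}$ lies in $\mathcal U$. For every attack,*
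$$\mathbb E\big[V_P\,|\eta(t)-\Phi(u_P^Tt)|\big]\le C\varepsilon_n .$$

*(b) Let $u=b/\sqrt V\in\mathcal U$, with $V=V(b,\psi_*(\delta))$. For any labels $w$ there is an explicit deterministic $P$ such that, for all $\|t\|\le K$,*
$$V\,\mathbb E|\eta(t)-\Phi(u^Tt)|\le C/\sqrt n .$$

*(c) Suppose also that $\|\Lambda\|,\|\Sigma^{-1}\|,1/\theta,1/\phi\le K$. Then for each fixed $\|t\|\le K$,*
$$\Big|\sup_{\rm attacks}\mathbb E\,\eta(t)-\Phi\Big(\sup_{u\in\mathcal U}u^Tt\Big)\Big|\le C\sqrt{\varepsilon_n}.$$
*If moreover $k\le p-n/K$, the error is at most $C\varepsilon_n$, and the factors $V_P,V$ above are at least $1/C$.*

*Remark 4.2.* One vector $u$ serves for all $t$, so $\mathcal U$ also gives the trade-off between clean accuracy and the efficacies of any fixed number of triggers. By (c), leaking $o(n)$ bits about the hidden samples does not change the limiting worst case.

**Worst-case efficacy** We now return to the model of Granziol and Flynn [2025]: $\Sigma=I$, $A=0$ and no public samples. Fix $\lambda,\alpha>0$, and let $p/n\to c\in(0,\infty)$ and $k/n\to\theta\in(0,1/2]$.

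The attacker receives a batch $B\in\mathbb R^{p\times k}$ of clean samples. Using $B$ and private randomness, they choose its replacement $(P,w)$ and a trigger $t(\cdot)$ with $\|t(x)\|\le\alpha$, which may depend on the test input. The efficacy is $\mathbb P(\beta^T(x_0+t(x_0))>0)$.

We say that a class of attack sequences has *value* $J$ if every sequence in it has upper limit of efficacy at most
$$\Phi\Big(\frac{\alpha}{\sqrt{1+J}}\Big),\tag{3}$$
and some sequence in it attains this limit with the constant trigger $\alpha v$, for any prescribed unit vector $v$. Smaller $J$ means a stronger attack. Let $J_{\rm cs}(\alpha')$ be the number for which (3) is the limiting efficacy of the common signal attack with training strength $\alpha'>0$.

Call a sequence *light* if $P-B$ is the sum of a matrix of rank $o(n)$ and a matrix of Frobenius norm $o(n)$, in probability. This includes low rank poisons of any magnitude, and all modifications that move each sample by a vanishing fraction of its length.

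Put $\vartheta=\min(\theta,c)$. For $\xi\in[0,1]$, let $c_\xi=c-\vartheta+\vartheta\xi$, let $a_\xi$ be the positive root of $(a-\lambda)(a+c_\xi)=(1-\theta)a$, and let
$$\gamma(\xi)=\frac{(1-\theta)(c-\vartheta+\vartheta\xi^2)}{(a_\xi+c_\xi)^2}.$$

**Proposition 4.3.** *Under this setting, with $m$ and $\sigma_{\rm cl}^2$ as in Remark 3.2:*

*(i) Light attacks have value*
$$J_{\rm light}=(1-\theta)\,\sigma_{\rm cl}^2\Big(1+\frac{4\bar a}\theta\Big),\qquad \bar a=\lambda+\frac{1-\theta}{1+cm}.$$

*(ii) For $R\in(0,\infty]$, the attacks whose poison samples all have norm at most $R\sqrt p$ have value*
$$J_R=\min_{\xi_R\le\xi\le1}\ \frac{\gamma(\xi)}{1-\gamma(\xi)}\Big(1+\frac{4a_\xi}\theta\Big).$$
*Here $\xi_\infty=0$, and for finite $R$, $\xi_R$ is the unique solution of $(1-\xi)a_\xi=\xi R^2\max(\theta,c)$.*

*(iii) For every $\alpha'>0$ we have $J_\infty\le J_1<J_{\rm light}<J_{\rm cs}(\alpha')$. Moreover, $J_\infty=0$ if and only if $\theta\ge c$.*

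Thus poisons no longer than a typical clean sample already beat every low rank modification. The optimal poisons have labels $+1$ and the form
$$z_j=(I-vv^T)(z_j^0-\bar z^0)+\sqrt{a/\theta}\;v, \tag{4}$$
where $\bar z^0$ is the average of the $z_j^0$. In (i), the $z_j^0$ are the original samples and $a\to\bar a$. In (ii), they form an equal-norm tight frame for their span, and $a\to a_\xi$ at the minimising $\xi$.

**Alignment of the input Hessian** The Hessian of the loss with respect to the input is proportional to $\beta\beta^T$. Under these attacks, its leading eigenvector has limiting overlap $(1+J)^{-1/2}$ with $v$. Table 1 evaluates this overlap.

| $c$ | Best common signal | Best light attack | Best attack |
|---|---|---|---|
| $0.013$ | $0.400$ | $0.405$ | $0.674$ |
| $2$ | $0.035$ | $0.709$ | $0.711$ |

Table 1: Overlaps computed from the formulae, for $\theta=0.01$ and $\lambda\downarrow0$. The first row has the aspect ratio of MNIST.

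**Impact of poison ratio on the worst case** As $\theta\to0$ with $\lambda$ fixed, both $J_{\rm light}$ and $J_R$ are asymptotic to $4\sigma_{\rm cl}^2/(m\theta)$. The worst-case efficacy is therefore
$$\frac12+(1+o(1))\frac{\alpha}{2\sigma_{\rm cl}}\sqrt{\frac{m\theta}{2\pi}},$$
whereas a fixed common signal gives a gain linear in $\theta$. By (14) below, even the best common signal has a $J$ that is larger by a factor tending to $1+cm$.

**Impact of regularisation on the worst case** As $\lambda\to\infty$, $J_{\rm light}\sim4c(1-\theta)/(\theta\lambda)$, so heavy regularisation gives the attacker full alignment. If $c>1$ and $\lambda\downarrow0$, then $J_{\rm light}\to(1-\theta)/(c-1)$, which stays bounded as $\theta\to0$. In the same limit $\inf_{\alpha'}J_{\rm cs}$ is of order $1/\theta$. The common signal attack therefore makes an overparameterised model look robust to rare poison when it is not.

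**Proof Ideas for Propositions 3.1 and 4.1** The weights and residuals are Lipschitz functions of the hidden data, with constants that do not involve $P$. Gaussian integration by parts and the Poincaré inequality then give closed equations. This is the method of Pastur and Shcherbina [2011], applied to derivatives of the estimator as in Bellec and Zhang [2023]. Dependence on the hidden data is handled as in Xu and Raginsky [2017].

The constraint $b\in\mathcal E_\delta$ is the reachability test of Lu et al. [2023], applied to the effective gradient $g_\delta$. The bound $\psi\ge\psi_*$ is an interlacing argument of the kind used for frame completions [Fickus et al., 2016]. The remaining step is to show that both can be attained together. A rank two change of any poison moves its mean to any point of $\mathcal E_\delta$, while moving $\delta$ and $\psi$ by only $O(1/n)$.

## 5 Conclusion, Broader Impact and Limitations

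We have extended the Gaussian law for one rank one poison to every poison, and solved the resulting extremal problem. The upper bounds give defenders guarantees that do not depend on guessing the attack. The matching constructions could also inform attackers.

The proofs use Gaussian hidden data, the squared loss without intercept and $\lambda>0$. Limits in $\lambda$ are taken after $n\to\infty$. The poisoned positions are fixed in advance, and the only filtering we consider is a norm bound. We report no experiments and make no claim about deep networks.

## A RMT Proofs

### A.1 Proof of Results

**Assumptions and Notation** Put $M=\Lambda+PP^T/n\succeq\lambda I$ and $q=h+Pw/n$. The equation for $b_\delta$ in (1) reads
$$H_\delta b_\delta=q+\frac{Ay}{1+\delta},\qquad H_\delta=M+\kappa_\delta\Sigma+\frac{AA^T}{1+\delta}\succeq\lambda I. \tag{5}$$
The matrix of hidden features, divided by $\sqrt n$, is $Y=A+W$. Here $W=\Sigma^{1/2}G/\sqrt n$, and $G$ has independent standard normal entries. Define
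$$Q=(M+YY^T)^{-1},\quad S=QY,\quad \tilde Q=I_N-Y^TQY,\quad r=y-Y^T\beta,$$
$$\hat\delta=\operatorname{tr}(\Sigma Q)/n,\qquad\hat\kappa=\operatorname{tr}\tilde Q/n.$$
Note that $\|y\|^2=\phi$ and $\|\Sigma\|_F\le K\sqrt n$. Until Section A.8, constants in $O(\cdot)$ depend only on $K$.

We use the following standard facts [Boucheron et al., 2013]. If $F$ is an $L$-Lipschitz function of $G$, then $\operatorname{Var}F\le L^2$ and $\mathbb Ee^{s(F-\mathbb EF)}\le e^{s^2L^2/2}$. By the variational formula for entropy, any law $\pi$ with relative entropy $\mathrm{KL}$ with respect to the law of $G$ then satisfies
$$\mathbb E_\pi F\le\mathbb EF+L\sqrt{2\,\mathrm{KL}}. \tag{6}$$
We also use
$$d_{TV}\big(N(\hat\mu,\hat\sigma^2),N(\mu,\sigma^2)\big)\le\frac{|\hat\mu-\mu|}\sigma+\frac{2|\hat\sigma^2-\sigma^2|}{\sigma^2}. \tag{7}$$
This follows from Pinsker's inequality when $\hat\sigma^2\ge\sigma^2/2$, and is trivial otherwise.

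**Lemma A.1 (Stability).** *For every $\delta\ge0$ we have $b_\delta\in\mathcal E_\delta$, and every $b\in\mathcal E_\delta$ has $\lambda\|b\|^2\le1/4$. The fixed point $\delta_P$ exists, is unique and lies in $(0,K^2]$, and $1-\phi\psi_P\ge1/(1+K^2)$. If $\delta\ge0$ and $|\delta-\operatorname{tr}(\Sigma T_\delta)/n|\le\varepsilon$, then*
$$|\delta-\delta_P|+\|T_\delta-T_P\|+|\psi_\delta-\psi_P|+\|b_\delta-b_P\|\le C\varepsilon.$$

**Lemma A.2 (Gaussian identities).** *Fix $(P,w)$. Each of $Q,S,\tilde Q,\beta,r$ has operator norm at most $C$, and is a $C/\sqrt n$-Lipschitz function of $G$ in Frobenius norm. For any deterministic $\Gamma\in\mathbb R^{p\times p}$,*
$$\mathbb E[SW^T]=\mathbb E[\hat\kappa Q-SS^T/n]\,\Sigma, \tag{8}$$
$$\mathbb E[Wr]=-\Sigma\,\mathbb E[\hat\kappa\beta+Sr/n],\qquad \mathbb E[W^T\beta]=\mathbb E[\hat\delta r-S^T\Sigma\beta/n], \tag{9}$$
$$\mathbb E[\beta^T\Gamma Wr]=\mathbb E\Big[\|r\|^2\frac{\operatorname{tr}(\Sigma\Gamma^TQ)}n-\hat\kappa\,\beta^T\Gamma\Sigma\beta-\frac{\beta^T(\Sigma\Gamma^T+\Gamma\Sigma)Sr}n\Big]. \tag{10}$$

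**Lemma A.3 (Least noise).** *For every poison, $\delta_P$ is admissible and $\psi_P\ge\psi_*(\delta_P)$.*

**Lemma A.4 (Steering).** *Let $P_0\in\mathbb R^{p\times k}$, and let $T^0_\delta,\psi^0_\delta$ be its quantities in (1). Suppose $|\delta-\operatorname{tr}(\Sigma T_\delta^0)/n|\le\varepsilon$. For any $b\in\mathcal E_\delta$ and any labels $w$, put*
$$\omega=\frac{1+\sqrt{1-4b^Tg_\delta(b)/\theta}}2,\qquad z=\frac{g_\delta(b)}{\theta\omega},\qquad P=\Pi_bP_0\Pi_w+zw^T,$$
*where $\Pi_b,\Pi_w$ are the orthogonal projections onto $b^\perp,w^\perp$. Then $P-P_0$ has rank at most two, and*
$$\|b_P-b\|+|\psi_P-\psi_\delta^0|\le C(\varepsilon+1/n).$$

### A.2 Proof of Lemma A.1

For any vectors $e,f$ we have $e^T(f-e)\le\|f\|^2/4$. Hence
$$b_\delta^Tg_\delta(b_\delta)=\frac1n(P^Tb_\delta)^T(w-P^Tb_\delta)\le\frac\theta4.$$
Applied to the public and hidden terms, the same inequality gives $b^Tg_\delta(b)\ge\lambda\|b\|^2-(1-\theta)/4$. This proves the first sentence of the lemma.

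Let $d(\kappa)=\operatorname{tr}[\Sigma(M+\kappa\Sigma)^{-1}]/n\in(0,K^2]$ and $f(\kappa)=\kappa(1+d(\kappa))$. Diagonalising $\Sigma^{-1/2}M\Sigma^{-1/2}$ shows that $\kappa d(\kappa)$ is increasing. So $f(0)=0$ and $f'\ge1$. Fixed points correspond to solutions of $f(\kappa)=\phi$ through $\delta=d(\kappa)$, and there is exactly one. Since $\kappa_\delta\Sigma^{1/2}T_\delta\Sigma^{1/2}\preceq I$, we have $\phi\psi_P\le\delta_P/(1+\delta_P)$.

For an approximate fixed point, $|f(\kappa_\delta)-\phi|=\kappa_\delta|d(\kappa_\delta)-\delta|\le\varepsilon$. Thus $|\kappa_\delta-\kappa_{\delta_P}|\le\varepsilon$, and the resolvent identity gives $\|T_\delta-T_P\|\le K^3\varepsilon$. The bounds for $\delta$ and $\psi$ follow from $\operatorname{tr}\Sigma\le Kn$. Finally, (5) gives
$$H_\delta(b_\delta-b_P)=(H_{\delta_P}-H_\delta)b_P+\Big(\frac1{1+\delta}-\frac1{1+\delta_P}\Big)Ay.$$
The matrix $M$ cancels on the right and $\|b_P\|\le C$, so the right side is $O(\varepsilon)$. ∎

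### A.3 Proof of Lemma A.2

We have $\|Q\|\le K$, $SS^T\preceq Q$ and $\tilde Q=(I+Y^TM^{-1}Y)^{-1}\preceq I$. Comparing the objective at $\beta$ and at $0$ gives $\lambda\|\beta\|^2+\|r\|^2\le1$.

Since $\beta=Q(q+Yy)$, the derivatives with respect to $Y$ in a direction $E$ are
$$dQ=-QES^T-SE^TQ,\qquad dS=QE\tilde Q-SE^TS,\qquad d\tilde Q=-\tilde QE^TS-S^TE\tilde Q,$$
$$d\beta=QEr-SE^T\beta,\qquad dr=-\tilde QE^T\beta-S^TEr.$$
Each has Frobenius norm at most $C\|E\|_F$, which proves the Lipschitz claim. Writing $\partial_{li}=\partial/\partial Y_{li}$, we get in particular
$$\partial_{li}S_{ji}=Q_{jl}\tilde Q_{ii}-S_{ji}S_{li},\qquad \partial_{li}\beta_j=Q_{jl}r_i-S_{ji}\beta_l,\qquad \partial_{li}r_i=-\tilde Q_{ii}\beta_l-S_{li}r_i.$$
Gaussian integration by parts states that $\mathbb E[W_{ji}F]=\frac1n\sum_l\Sigma_{jl}\,\mathbb E[\partial_{li}F]$. Taking $F$ to be an entry of the $i$th column of $S$ and summing over $i$ gives (8). Taking $F=r_i$ and summing over $i$, or $F=\beta_j$ and summing over $j$, gives (9). Taking $F=(\Gamma^T\beta)_jr_i$ and summing over both gives (10). ∎

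### A.4 Proof of Lemma A.3

Take $\delta=\delta_P$, and let $\tau_1'\ge\dots\ge\tau_p'$ be the eigenvalues of $\Sigma^{1/2}T_P\Sigma^{1/2}$. They sum to $n\delta$. The matrix $(\Lambda+\kappa_\delta\Sigma)^{-1}-T_P$ is positive semidefinite of rank at most $k$. Weyl's inequalities therefore give
$$\tau_{j+k}\le\tau_j'\le\tau_j,$$
where $\tau_j=0$ for $j>p$. So $\sum_{j>k}\tau_j\le n\delta\le\sum_j\tau_j$, and by continuity some $\zeta\ge0$ in (2) gives $\sum_js_j=n\delta$.

Let $j_0$ be the number of $\tau_j$ that exceed $\zeta$. The point of $[\tau_{j+k},\tau_j]$ nearest to $\zeta$ is $\tau_{j+k}$ for $j\le j_0-k$, is $\zeta$ for $j_0-k<j\le j_0$, and is $\tau_j$ for $j>j_0$. These $p$ points are a rearrangement of the $s_j$. Hence
$$\sum_j(\tau_j'-\zeta)^2\ge\sum_j(s_j-\zeta)^2.$$
The two sequences have the same sum, so $\sum_j\tau_j'^2\ge\sum_js_j^2$. ∎

### A.5 Proof of Lemma A.4

As $b\in\mathcal E_\delta$, the number $\omega$ is real and at least $1/2$. It satisfies $\omega(1-\omega)=b^Tg_\delta(b)/\theta$, so $z^Tb=1-\omega$. Then $P^Tb=(1-\omega)w$ and $Pw=kz$, whence
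$$\frac1nP(w-P^Tb)=\theta\omega z=g_\delta(b).$$
So $b$ is exactly the vector $b_\delta$ of the poison $(P,w)$.

Next,
$$P-P_0=-(I-\Pi_b)P_0\Pi_w+(z-P_0w/k)w^T$$
has rank at most two. Thus $PP^T-P_0P_0^T$, and with it $T_\delta-T_\delta^0$, has rank at most four. Both resolvents have norm at most $K$. So $\operatorname{tr}(\Sigma T_\delta)/n$ and $\psi_\delta$ differ from their values at $P_0$ by $O(1/n)$. Lemma A.1 applied to $P$ completes the proof. ∎

### A.6 Proof of Proposition 3.1

Suppose first that the attack is deterministic. Write $\delta,\kappa,T,b,\psi$ for the values at the fixed point, and $\ell=\|y-A^Tb\|^2$. The symbol $\approx$ means that the difference has (Euclidean) norm $O(n^{-1/2})$ in $L^2$.

Let $\|\Gamma\|\le C$. By Lemma A.2 and the variance bound, each of
$$\hat\kappa,\quad \operatorname{tr}(\Sigma\Gamma Q)/n,\quad \beta^Tt,\quad \beta^T\Gamma\beta,\quad\|r\|^2,\quad Ar,\quad A^T\beta$$
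is $\approx$ its expectation. For the two vectors, the variances of the coordinates sum to at most $C\|A\|_F^2/n$.

**Traces** Put $\bar\delta=\mathbb E\hat\delta$ and $\bar\kappa=\mathbb E\hat\kappa$. We have
$$\operatorname{tr}\tilde Q=N-\operatorname{tr}(SW^T)-\operatorname{tr}(SA^T),\qquad |\operatorname{tr}(SA^T)|\le\|S\|_F\|A\|_F\le C\sqrt n.$$
The trace of (8) then gives $\bar\kappa\approx\phi-\bar\kappa\bar\delta$, so $\bar\kappa\approx\kappa_{\bar\delta}$.

Taking expectations in $QM+SY^T=I$ and using (8) again,
$$I-\mathbb E[Q](M+\bar\kappa\Sigma)=\mathbb E\big[(\hat\kappa-\bar\kappa)Q-SS^T/n\big]\Sigma+\mathbb E[S]A^T.$$
The right side has Frobenius norm at most $Cn^{-1/2}\|\Sigma\|_F+C\|A\|_F\le C$. Hence $\|\mathbb EQ-(M+\bar\kappa\Sigma)^{-1}\|_F\le C$. Also $\|(M+\bar\kappa\Sigma)^{-1}-T_{\bar\delta}\|\le Cn^{-1/2}$. Therefore $\operatorname{tr}(\Sigma\Gamma Q)/n\approx\operatorname{tr}(\Sigma\Gamma T_{\bar\delta})/n$.

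The case $\Gamma=I$ shows that $\bar\delta$ is an approximate fixed point. Lemma A.1 now yields
$$\hat\delta\approx\delta,\qquad\hat\kappa\approx\kappa,\qquad\operatorname{tr}(\Sigma\Gamma Q)/n\approx\operatorname{tr}(\Sigma\Gamma T)/n. \tag{11}$$

**Mean** The normal equation and the definition of $r$ are
$$M\beta-q=Ar+Wr,\qquad r=y-A^T\beta-W^T\beta. \tag{12}$$
By (9) and (11), their expectations give
$$(M+\kappa\Sigma)\mathbb E\beta\approx q+A\,\mathbb Er,\qquad(1+\delta)\mathbb Er\approx y-A^T\mathbb E\beta.$$
Eliminating $\mathbb Er$ and comparing with (5), we find $H_\delta(\mathbb E\beta-b)\approx0$. Thus
$$\mathbb E\beta\approx b,\qquad\mathbb Er\approx\frac{y-A^Tb}{1+\delta},\qquad\beta^Tt\approx\mu.$$

**Variance** By (12),
$$\beta=T(q+Ar)+T(Wr+\kappa\Sigma\beta).$$
By (5), the first term equals $b+TA\big(r-(y-A^Tb)/(1+\delta)\big)$, which is $\approx b$. Multiply by $\beta^T\Theta$, and apply (10) with $\Gamma=\Theta T$ together with (11). The terms containing $\kappa$ cancel, leaving
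$$\mathbb E[\beta^T\Theta\beta]\approx b^T\Theta b+\frac{\operatorname{tr}(\Theta T\Sigma T)}n\,\mathbb E\|r\|^2. \tag{13}$$
Multiply the second equation of (12) by $r^T$ and apply (10) with $\Gamma=I$:
$$\mathbb E\|r\|^2\approx\frac\ell{1+\delta}-\delta\,\mathbb E\|r\|^2+\kappa\,\mathbb E[\beta^T\Sigma\beta].$$
That is, $\mathbb E\|r\|^2\approx(\ell+\phi\,\mathbb E[\beta^T\Sigma\beta])/(1+\delta)^2$. Substituting into (13) with $\Theta=\Sigma$ gives
$$(1-\phi\psi)\,\mathbb E[\beta^T\Sigma\beta]\approx b^T\Sigma b+\psi\ell.$$
Since $1-\phi\psi\ge1/(1+K^2)$, we get $\mathbb E[\beta^T\Sigma\beta]\approx V_P$. Then (13) gives $\beta^T\Theta\beta\approx\sigma^2$. For $\Theta=\Sigma$, the formula for $\sigma^2$ reads $b^T\Sigma b+\psi(\ell+\phi V_P)=V_P$.

**Random attacks** For each fixed value of the attack, $F=|\beta^Tt-\mu|+|\beta^T\Theta\beta-\sigma^2|$ is a $C/\sqrt n$-Lipschitz function of $G$ with Gaussian mean at most $C/\sqrt n$. Apply (6) to the conditional law of $G$ given the attack. The average relative entropy of that law is the mutual information, so Jensen's inequality gives $\mathbb EF\le C\varepsilon_n$.

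The conditional law of the score is $N(\beta^Tt,\beta^T\Theta\beta)$, so (7) gives the total variation bound. ∎

### A.7 Proof of Proposition 4.1

For admissible $\delta$ we have $0<\delta\le K^2$, $s_j\le K^2$ and $\kappa_\delta s_j\le1$. Hence $0<\psi_*\le K^2\delta$ and $1-\phi\psi_*\ge1/(1+K^2)$. Since $y\ne0$, it follows that $0<V(b,\psi_*)\le C$ on $\mathcal E_\delta$. Likewise $0<V_P\le C$.

**Part (a)** By Lemmas A.1 and A.3, $\delta_P$ is admissible, $b_P\in\mathcal E_{\delta_P}$ and $\psi_P\ge\psi_*$. As $V$ is increasing in $\psi$, we have $V_P\ge V(b_P,\psi_*)$.

The continuous function $s\mapsto s/\sqrt{V(sb_P,\psi_*)}$ vanishes at $0$ and is at least $1/\sqrt{V_P}$ at $1$. So it equals $1/\sqrt{V_P}$ at some $s\in(0,1]$. The set $\mathcal E_{\delta_P}$ is convex and contains $0$, so it contains $sb_P$. Hence $u_P\in\mathcal U$. The error bound follows from Proposition 3.1 with $\Theta=\Sigma$, on multiplying (7) by $V_P$.

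**Part (b)** Let $e_j$ be orthonormal eigenvectors belonging to the $\tau_j$. Define $\tilde s_j>0$ by (2) with $\zeta$ replaced by $\max(\zeta,1/n)$. Give $P_0$ the columns
$$\sqrt{n\,(1/\tilde s_j-1/\tau_j)}\;\Sigma^{1/2}e_j,\qquad j\le\min(k,p),$$
and let any further columns be zero. Then $\Sigma^{1/2}T_\delta^0\Sigma^{1/2}$ has eigenvalues $\tilde s_j$. These differ from the $s_j$ in at most $k$ places, by at most $1/n$ each. So
$$\operatorname{tr}(\Sigma T_\delta^0)/n=\delta+O(1/n),\qquad\psi_\delta^0=\psi_*(\delta)+O(1/n).$$
Lemma A.4 gives a poison with $b_P=b+O(1/n)$ and $\psi_P=\psi_*+O(1/n)$, hence $V_P=V+O(1/n)$. Proposition 3.1 and (7) give the claim.

**Part (c)** Let $\varepsilon\in(0,1]$, and suppose first that $k\le p-\varepsilon n$. Since $\tau_p\ge1/(1+K^2)$, every admissible $\delta$ has $\psi_*\ge\varepsilon/C$. For every $b$, either $\|b\|\ge\sqrt\phi/(2K)$ or $\|y-A^Tb\|\ge\sqrt\phi/2$. So all the factors $V_P,V$ are at least $\varepsilon/C$, and (a) and (b) bound the error in (c) by $C\varepsilon_n/\varepsilon$. Taking $\varepsilon=1/K$ proves the last sentence of (c).

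Now suppose that $k>p-\varepsilon n$. By Cauchy–Schwarz, both quantities compared in (c) are at most $\Phi(\|\Sigma^{-1/2}t\|)$, because $u^T\Sigma u\le1$ on $\mathcal U$.

For a matching lower bound, take a poison for which $PP^T/n$ is $1/\varepsilon$ times a projection of rank $\min(k,p)$. Its fixed point $\delta$ is admissible and at most $C\varepsilon$, so $\psi_*(\delta)\le C\varepsilon$. Since $\|h\|^2\le\|\Lambda\|$, we have $\|g_\delta(b)\|\le C(1+\|b\|)$, and so $\mathcal E_\delta$ contains a ball of radius $1/C$ about $0$. Choose $b$ on the boundary of that ball in the direction $\Sigma^{-1}t$, or in any direction if $t=0$. Then $V\ge1/C$ and $u^Tt\ge\|\Sigma^{-1/2}t\|-C\varepsilon$. By (b), both quantities are within $C(\varepsilon+n^{-1/2})$ of $\Phi(\|\Sigma^{-1/2}t\|)$.

Taking $\varepsilon=\sqrt{\varepsilon_n}$ completes the proof, the claim being trivial when $\varepsilon_n>1$. ∎

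### A.8 Proof of Proposition 4.3

In identities at finite $n$, the symbols $c$ and $\theta$ stand for $p/n$ and $k/n$. All the formulae below are jointly continuous in these ratios and in $\xi\in[0,1]$.

**Reduction to the spectrum** For a given poison, put $a=\lambda+\kappa_{\delta_P}$ and $\gamma=(1-\theta)\psi_P$. Here $g_{\delta_P}(b)=ab$, so $\mathcal E_{\delta_P}$ is the ball $\|b\|^2\le\theta/(4a)$. Also $V_P=(\|b_P\|^2+\gamma)/(1-\gamma)$. Therefore
$$\frac{\|b_P\|^2}{V_P}\le\frac1{1+J(P)},\qquad J(P):=\frac\gamma{1-\gamma}\Big(1+\frac{4a}\theta\Big),$$
with equality on the boundary of the ball.

The triple $(P,w,t(x_0))$ is independent of the hidden samples. Proposition 3.1 gives $(\beta-b_P)^Tt(x_0)\to0$ and $\|\beta\|^2-V_P\to0$ in probability. So for any $\varepsilon>0$, the efficacy is at most
$$\mathbb P\big(\beta^Tx_0+\alpha\|b_P\|+\varepsilon>0\big)+o(1)=\mathbb E\,\Phi\Big(\frac{\alpha\|b_P\|+\varepsilon}{\|\beta\|}\Big)+o(1).$$
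Suppose $\gamma$ is bounded away from zero with probability tending to one. Then so is $V_P\ge\gamma$, and letting $\varepsilon\to0$ bounds the efficacy by $\mathbb E\,\Phi(\alpha/\sqrt{1+J(P)})+o(1)$.

Conversely, given any $P_0$, apply Lemma A.4 with $\delta=\delta_{P_0}$, all labels $+1$ and $b=\sqrt{\theta/(4a)}\,v$. Then $\omega=1/2$, and the resulting poison is (4). As $\|b\|$ is bounded away from zero, its efficacy with the trigger $\alpha v$ is $\mathbb E\,\Phi(\alpha/\sqrt{1+J(P_0)})+o(1)$. It remains to minimise $J(P)$ over each class.

**Part (i)** Let $\nu_P$ give mass $1/n$ to each of the $p$ eigenvalues of $PP^T/n$. By the Marčenko–Pastur theorem [Bai and Silverstein, 2010], $\nu_B$ converges weakly in probability to a measure $\nu$. This measure consists of an atom of mass $c-\vartheta$ at zero and $\vartheta\nu'$, where $\nu'$ is a probability law with a density and mean $\max(\theta,c)$. For $a>0$, the transform $d(a)=\int(a+\rho)^{-1}\nu(d\rho)$ is the unique positive solution of
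$$a=\frac cd-\frac\theta{1+d}.$$

For a light attack, $\nu_P$ has the same limit. Indeed, a perturbation changes the counting function of the singular values by at most its rank. By Mirsky's inequality, it also changes the vector of singular values, in Euclidean norm, by at most its Frobenius norm.

Put $\delta_0=cm$. The equation for $m$ says that $\lambda=c/\delta_0-1/(1+\delta_0)$, so $d(\bar a)=\delta_0$. Hence $\delta_0$ is a fixed point up to an error that vanishes in probability. Lemma A.1 gives $a\to\bar a$ and
$$\psi_P\to\frac{-d'(\bar a)}{(1+\delta_0)^2}=\Big(\frac{c(1+\delta_0)^2}{\delta_0^2}-\theta\Big)^{-1}=\frac1{1/\gamma_0-\theta},$$
where we used $1-\lambda m=m/(1+cm)$. Thus $\gamma/(1-\gamma)\to(1-\theta)\sigma_{\rm cl}^2>0$ and $J(P)\to J_{\rm light}$ in probability. This proves the upper bound. It is attained by steering $P_0=B$, which is a modification of rank at most two.

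**Part (ii)** Let $\rho_j$ be the $\min(k,p)$ largest eigenvalues of $PP^T/n$; the others vanish. Put $\chi_j=a/(a+\rho_j)$, and let $\xi$ be the average of the $\chi_j$. The fixed point equation becomes $a\delta_P=c_\xi$. Together with $a=\lambda+(1-\theta)/(1+\delta_P)$, this gives $a=a_\xi$. Writing $\overline{\chi^2}$ for the average of the $\chi_j^2$,
$$\gamma=\frac{(1-\theta)\big(c-\vartheta+\vartheta\,\overline{\chi^2}\big)}{(a_\xi+c_\xi)^2}\ge\gamma(\xi),$$
with equality when the $\rho_j$ are all equal.

For finite $R$, the norm bound makes the average of the $\rho_j$ at most $R^2\max(\theta,c)$. Jensen's inequality then gives $(1-\xi)a_\xi\le\xi R^2\max(\theta,c)$. The product $a\delta=\lambda\delta+(1-\theta)\delta/(1+\delta)$ increases with $\delta$, so $a_\xi$ decreases with $\xi$. The constraint is therefore equivalent to $\xi\ge\xi_R$. For every $R$ we conclude that $J(P)\ge J_R-o(1)$.

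If $R<\infty$ or $\theta<c$, then $\gamma(\xi)$ is bounded away from zero on $[\xi_R,1]$, and the upper bound follows. Otherwise $J_R=0$, and the bound $\Phi(\alpha)$ follows from $\beta^Tt(x_0)\le\alpha\|\beta\|$.

For attainment, fix $\xi\in(\xi_R,1]$ and put $\rho=(1-\xi)a_\xi/\xi<R^2\max(\theta,c)$. Choose $P_0$ with columns of equal length such that $P_0P_0^T/n$ is $\rho$ times a projection of rank $\min(k,p)$. For $k\le p$, take orthogonal columns. For $k>p$, take an equal-norm tight frame, which exists by the Schur–Horn theorem. Then $\delta_{P_0}=c_\xi/a_\xi$, and $J(P_0)$ is the objective in (ii) at $\xi$.

The columns of $P_0$ have squared length $\rho p/\max(\theta,c)$, and their average has norm at most $\|P_0\|/\sqrt k=\sqrt{\rho/\theta}$. So (4) increases the lengths by $O(1)$ at most, and the norm bound holds for large $n$. Letting $\xi$ tend to a minimiser sufficiently slowly attains $J_R$.

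**Part (iii)** Clearly $J_\infty\le J_1$. Also, $\gamma(\xi)$ vanishes exactly when $\xi=0$ and $\theta\ge c$, which proves the last claim.

Let $\rho\sim\nu'$, $\chi=\bar a/(\bar a+\rho)$ and $\xi=\mathbb E\chi$. Then $c_\xi=\bar a\,d(\bar a)=\bar a\delta_0$, so $a_\xi=\bar a$. Since $\mathbb E\rho=\max(\theta,c)$, Jensen's inequality shows that $\xi$ satisfies the constraint for $R=1$. The limit of $\gamma$ for light attacks is given by the formula for $\gamma(\xi)$ with $\mathbb E\chi^2$ in place of $\xi^2$. As $\nu'$ has a density, $\mathbb E\chi^2>\xi^2$. Hence $J_1<J_{\rm light}$.

Finally, Remark 3.2 with strength $\alpha'$ gives
$$J_{\rm cs}(\alpha')=\sigma_{\rm cl}^2\Big(1+\frac{1-\theta+\theta/D^2}{\|b\|^2}\Big),\qquad\|b\|^2=\theta(1-\lambda m)\frac{D-1}{D^2}\le\frac{\theta m}{4(1+cm)}, \tag{14}$$
with equality at $D=2$. Since $(1+cm)/m>1/m\ge\bar a$, we obtain
$$J_{\rm cs}(\alpha')>\sigma_{\rm cl}^2\Big(1+\frac{4(1-\theta)\bar a}\theta\Big)>J_{\rm light}.\qquad∎$$
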